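# Orthogonal Trace-Sum Maximization beyond the Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for orthogonal trace-sum maximization (OTSM) under Gaussian noise rely on a planted signal that dominates the noise. We show that large block dimension can replace the signal. For $n$ blocks of size $d\times r$, with $r$ fixed and $d\gg n^2$, the generalized power method converges linearly to the global optimum at *every* noise level, including pure noise. For $r=1$ and noise beyond the detection limit, we find two distinct thresholds. The semidefinite relaxation is tight if $d\gg n^2$ and not tight if $d\ll n^2$. Yet as soon as $d\gg\sqrt n$, the problem has no spurious local maximizer and is solvable in polynomial time. The scale $\sqrt n$ is sharp for the expected number of local maximizers under pure noise, whose limit at $d\asymp\sqrt n$ we express through the Tracy–Widom law.

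## 1. Introduction

Multi-set canonical correlation analysis, Procrustes analysis and synchronization all lead to the problem

$$\max\ \sum_{i,j=1}^n\operatorname{tr}(G_i^\top C_{ij}G_j)\quad\text{s.t.}\quad G_i\in\mathbb R^{d\times r},\ G_i^\top G_i=I_r.\tag{OTSM}$$

Two methods are standard. The generalized power method (GPM) alternates a matrix multiplication with a blockwise projection. The semidefinite relaxation (SDR) is

$$\max_{U\succeq0}\ \langle C,U\rangle\quad\text{s.t.}\quad U_{ii}\preceq I_d,\ \operatorname{tr}U_{ii}=r.\tag{1}$$

Both are usually studied under the model

$$C=G^\star G^{\star\top}+\sigma W,\tag{2}$$

where $G^\star$ is feasible and $W$ is Gaussian. For fixed $d$, Won et al. (2022) proved tightness for $\sigma\lesssim n^{1/4}$. The manuscript that motivates this work (Anonymous) proves tightness and linear convergence of GPM for $\sigma\lesssim\sqrt{n/\log n}$. In its experiments, with $d=10$, certification fails at $\sigma\asymp\sqrt n$.

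These proofs work by keeping the iterates close to $G^\star$. They cannot reach $\sigma>\sqrt{n/d}$, where the signal cannot even be reliably detected. But (OTSM) must be solved before one knows whether the data contain a signal. This raises a different question:

> Is the signal needed for OTSM to be tractable, and if not, what takes its place?

### 1.1. Main Contributions

C.1 **No noise threshold.** For every fixed $r$ and $d\gg n^2$, GPM with spectral initialization converges linearly to the global optimum, whatever the value of $\sigma$.

C.2 **A benign landscape for $d\gg\sqrt n$.** For $r=1$ and noise beyond the detection limit, every second-order critical point is globally optimal. Under pure noise, we determine the expected number of local maximizers throughout the window $d\asymp\sqrt n$, and the limit law of the optimal value above that window.

C.3 **Separation from the relaxation.** In the same setting, the SDR has its threshold at $d\asymp n^2$. For $\sqrt n\ll d\ll n^2$, local search is exact and the relaxation is not.

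### 1.2. Related Work

**Synchronization.** The guarantees for model (2) that we know of all require a strong signal. This includes the leave-one-out analyses of Zhong & Boumal (2018) and Ling (2022), and the landscape results of Ling (2026). Boumal et al. (2016) obtain a benign landscape without a signal for generic $C=C_0\otimes I_d$, $r=1$ and $d(d+1)/2>n$. There the relaxation is tight, so the mechanism differs from ours. Exactness for other random quadratic programs is studied by Burer & Ye (2020) and Wang & Kılınç-Karzan (2020).

**Counting local maximizers.** The link between the Kac–Rice formula and random matrices is due to Fyodorov (2004) and Auffinger et al. (2013). Tracy–Widom crossovers for *isotropic* fields were found by Fyodorov & Nadal (2012) and Fyodorov & Le Doussal (2014). Our Lemma 3.9 is a version of their computation. Ben Arous et al. (2024) treat anisotropic confinement at exponential precision, and Huang & Sellke (2023) treat a fixed number of spheres in an external field.

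We need precision $1+o(1)$, at criticality, with a growing number of spheres. The new tool is the comparison in Lemma 3.7 and Proposition 3.8. It starts from a cancellation familiar from expected Euler characteristics (Adler & Taylor, 2007).

**Notation.** Put $N=nd$ and $d_F(G,G')=\min_{Q\in O(r)}\|G-G'Q\|_F$. Limits are taken as $d\to\infty$, with $r$ fixed and with $n\ge2$ and $\sigma$ depending arbitrarily on $d$. "With high probability" (whp) means with probability tending to one. Constants may depend on $r$. The symbol $\mathrm{TW}$ denotes a GOE Tracy–Widom variable.

## 2. Preliminaries

### 2.1. Background

When $C_{ij}$ is the cross-product of two data matrices, (OTSM) is the MAXBET criterion. The case $r=1$ is the maximal correlation problem, for which GPM goes back to Horst (1961). Chu & Watterson (1993) proved convergence to a stationary point. Hanafi & Ten Berge (2003) and Won et al. (2021) gave sufficient conditions for such a point to be global.

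### 2.2. Algorithm

Let $\pi^n$ replace each block by its polar factor, and let $A=C/(n+\sigma\sqrt N)$.

**Algorithm 1** (GPM with stepsize $0<\alpha\le1/6$). Let $V$ hold the top $r$ orthonormal eigenvectors of $A$. Set $G^0=\pi^n(V)$ and $G^{t+1}=\pi^n((I+\alpha A)G^t)$.

### 2.3. Problem Setting

The matrix $W$ is GOE: its entries on and above the diagonal are independent $N(0,1+\mathbf 1_{a=b})$. We rescale to $X=G/\sqrt n$ and write

$$\mathcal M=\{X:X_i^\top X_i=I_r/n\},\qquad f(X)=\operatorname{tr}X^\top AX,\qquad\theta=\frac{\sqrt{n/d}}{\sigma}.$$

Then $(1+\theta)A=\theta X^\star X^{\star\top}+W/\sqrt N$, and $\|A\|\le3$ whp. We allow $\theta=0$, meaning pure noise: $C=W$ and $A=W/\sqrt N$.

We use the following facts, in which $w_1>w_2>\cdots$ are the eigenvalues of $W/\sqrt N$.

**(F1)** (Johnstone et al., 2021, Lemmas 2.7 and 2.9.) We have $N^{2/3}(w_1-2)\Rightarrow\mathrm{TW}$ and $w_j=2+O_P(N^{-2/3})$ for fixed $j$. Also
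$$\sum_{j\ge2}(w_1-w_j)^{-1}=N+O_P(N^{2/3}),\qquad\sum_{j\ge2}(w_1-w_j)^{-2}=O_P(N^{4/3}).$$

**(F2)** (Ledoux & Rider, 2010, Theorem 1.) For $0<\epsilon\le1$,
$$\mathbb P(w_1\ge2+2\epsilon)\le c_0e^{-N\epsilon^{3/2}/c_0},\qquad\mathbb P(w_1\le2-2\epsilon)\le c_0e^{-N^2\epsilon^3/c_0}.$$

**(F3)** (Chevet's inequality; Vershynin, 2018, Section 8.7.) For a standard Gaussian matrix $\Gamma$ and bounded sets $S,T$,
$$\mathbb E\sup_{x\in S,y\in T}\langle\Gamma x,y\rangle\lesssim w(S)\operatorname{rad}(T)+\operatorname{rad}(S)w(T),$$
where $w$ is Gaussian width and $\operatorname{rad}$ is the largest norm.

**(F4)** (Brascamp & Lieb, 1976; Ledoux, 2001.) Marginals of log-concave functions are log-concave. If a density is $e^{-k|g|^2/2}$ times a log-concave function, then every 1-Lipschitz function has variance and sub-Gaussian variance proxy at most $1/k$.

## 3. Main Results

Let $\lambda_1>\lambda_2>\cdots$ be the eigenvalues of $A$, and put $\delta=\lambda_r-\lambda_{r+1}$.

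**Theorem 3.1** (Overall).

*(1) Let $r$ and $\theta\ge0$ be arbitrary, and suppose $d/n^2\to\infty$. Whp, (OTSM) has a unique solution $G^\infty$ up to rotation, and Algorithm 1 satisfies*
$$d_F(G^t,G^\infty)^2\le n\,(1+\alpha\delta/36)^{-t}\quad\text{for all }t\ge0.$$
*Here $\delta^{-1}=O_P(N^{2/3})$. If $r=1$, then whp $G^\infty G^{\infty\top}$ is the unique solution of the SDR.*

*In the remaining parts, $r=1$ and $\limsup\theta<1$.*

*(2) If $d/\sqrt n\to\infty$, then whp the only second-order critical points are the two global maximizers. GPM with $\alpha\le1/(6\sqrt n)$ converges to one of them from almost every starting point, at an eventually linear rate. For each fixed $q>0$, the Riemannian trust-region method, started anywhere, comes within $N^{-q}$ of one of them in polynomial time.*

*(3) If $d/n^2\to0$, then whp the SDR value strictly exceeds the value of (OTSM).*

*(4) Let $\theta=0$, $d/\log n\to\infty$ and $(n/d^2)^{1/3}\to\gamma\in[0,\infty]$. If $\gamma<\infty$, the number $\mathcal N$ of local maximizers satisfies*
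$$\mathbb E\mathcal N\to2e^{\gamma^3/24}\,\mathbb Ee^{-\gamma\mathrm{TW}/2}.$$
*If $\gamma=\infty$, then $\log\mathbb E\mathcal N\ge(1-o(1))\,n/(24d^2)$. If $\gamma=0$, then*
$$N^{2/3}\Big(\max_{\mathcal M}f-2+\frac1{2d}\Big)\Rightarrow\mathrm{TW}.$$

*Remark 3.2.*

- Since $\mathbb E\,\mathrm{TW}<0$, the limit in Part (4) exceeds 2 for every $\gamma>0$. The scale $\sqrt n$ is therefore sharp in expectation. We do not prove that spurious maximizers exist whp below it.
- The block constraints perturb the eigenvalue problem by about $1/d$. The SDR needs this to be below the eigenvalue gap $N^{-2/3}$. The landscape only needs it to be below $N^{-1/3}$. These conditions give the two exponents.
- Parts (2)–(4) concern optimization and say nothing about recovery of $G^\star$. The last limit is the null distribution needed to test the significance of the optimal value.

### 3.1. Arbitrary Rank and Noise

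We measure progress by the deficit $\mathcal E(X)=\sum_{j\le r}\lambda_j-f(X)$, which makes no reference to $G^\star$. Define

$$R=(\delta I+(\lambda_rI-A)_+)^{-1},\qquad\chi=\frac{\operatorname{tr}R}N,\qquad\kappa=\sup_{B\in\mathcal B}\|R^{1/2}BR^{1/2}\|,$$

where $\mathcal B=\{\mathrm{BlkDiag}(\tau_iI_d):\sum\tau_i=0,\ \sum\tau_i^2\le n\}$. Let $\Delta(X)$ be the projection of $AX$ onto the tangent space of $\mathcal M$ at $X$.

**Lemma 3.3** (Global growth). *Suppose $\|A\|\le3$, $X\in\mathcal M$ and $\mathcal E(X)\le10^{-5}\min(\delta,\kappa^{-2})$. For every $Y\in\mathcal M$, with $Y_\perp=(I-XX^\top)Y$,*
$$f(X)-f(Y)\ge\tfrac\delta8\|Y_\perp\|_F^2-2\|\Delta(X)\|_F\|Y_\perp\|_F.$$
*If also $r=1$ and $\Delta(X)=0$, then $nXX^\top$ is the unique solution of the SDR.*

Two estimates verify the hypothesis at the spectral initialization.

**Lemma 3.4.** *Uniformly in $\theta\ge0$, we have $\delta^{-1}=O_P(N^{2/3})$ and $\chi=O_P(1)$.*

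**Lemma 3.5.** *If $d\ge n$, then $\mathcal E(X^0)=O_P(1/d)$ and*
$$\kappa=O_P\Big(\sqrt n\,\chi+\sqrt{\chi/\delta}+\frac1{\sqrt d\,\delta}\Big).$$

### 3.2. Counting Local Maximizers

In this section $r=1$, $\theta=0$ and $d/\log n\to\infty$. Put

$$k=d-1,\qquad M=nk=\dim\mathcal M,\qquad h=\max(k^{-1},M^{-1/3}).$$

Let $\mathsf W_m$ denote an $m\times m$ GOE matrix divided by $\sqrt M$. Take independent $g_1,\dots,g_n\sim N(0,1/k)$, $z\sim N(0,1/M)$ and $\mathsf W_M$. Let $\bar g$ be the average of the $g_i$, and set

$$D_g=\mathrm{BlkDiag}(g_iI_k),\qquad\Xi=zI+\mathsf W_M,\qquad\phi(H)=\det(H)\mathbf 1_{H\succ0}.$$

Define $\mathcal Z(t)=\mathbb E\sum_x\exp(Mt\,x^\top\mathsf W_Nx)$, where $x$ runs over the local maximizers of $x^\top\mathsf W_Nx$ on $\mathcal M$. Thus $\mathcal Z(0)=\mathbb E\mathcal N$.

**Lemma 3.6.** *Almost surely all critical points are nondegenerate. Moreover,*
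$$\mathcal Z(t)=\frac{\mathbb E[e^{Mt(\bar g+z)}\phi(D_g+\Xi)]}{\mathbb E\phi(D_g)}=e^{-Mt^2}\frac{\mathbb E[e^{2Mt\bar g}\phi(D_g+\Xi)]}{\mathbb E\phi(D_g)}.\tag{3}$$

#### 3.2.1. Comparison with the isotropic case

*Core difficulty.* We need (3) up to a factor $1+o(1)$. Replacing $D_g$ by $\bar gI$ changes its determinant by $e^{\Theta(n)}$, and $D_g+\Xi$ lies at the edge of positivity. We therefore study, for positive diagonal $D$, the ratio

$$\Psi(D)=\mathbb E\phi(D+\Xi)/\det D.$$

Its derivative is an integral over the boundary of the positive cone alone. For $p\in\{1,2\}$ and symmetric $B$ of size $M+1-p$, put

$$\psi_p(B)=\mathbb E\,\phi\Big(B+\sqrt{\tfrac2{p+1}}\,zI+\mathsf W_{M+1-p}\Big)^p.$$

**Lemma 3.7** (Boundary formula). *There is $c_M>0$ such that, for diagonal $J$,*
$$\frac d{ds}\Psi(e^{sJ}D)\Big|_{s=0}=-\frac{c_M}{\det D}\int_{S^{M-1}}u^\top Ju\ \omega_D(u)\,du.$$
*Here, with $\beta=u^\top Du$ and $D|_{u^\perp}$ the compression of $D$ to $u^\perp$,*
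$$\omega_D(u)=\exp\big(-\tfrac M2|Du|^2+\tfrac M3\beta^2\big)\,\psi_2\big(D|_{u^\perp}-\tfrac\beta3I\big).$$

The *sign* of this derivative can be read from a large deviation estimate for $u$. Rough estimates thus yield exact inequalities.

**Proposition 3.8** (Comparison). *Let $D=\exp(bI+K)$, where $K$ is traceless and diagonal, and each of its values occurs at least $k$ times. Suppose $|b|+\|K\|\le\eta$ for a fixed sequence $\eta\to0$, and $v:=\operatorname{tr}K^2/M\le3h$. For every $\epsilon>0$ and all large $d$, uniformly in $D$,*
$$\Psi(e^{b-v+\epsilon h}I)\le\Psi(D)\le\Psi(e^{b-v-\epsilon h}I).$$

#### 3.2.2. The critical window

Define $F(c)=2e^{c^3/3}\,\mathbb Ee^{-c\,\mathrm{TW}}$.

**Lemma 3.9.** *We have $\Psi(e^{-cM^{-1/3}}I)\to F(c)$ locally uniformly in $c$. For $|y|\le1/10$, we have $\log\Psi(e^{-y}I)\lesssim1+M|y|^3$. For $0\le y=o(1)$, we have $\log\Psi(e^{-y}I)\ge(1-o(1))My^3/3-O(1)$.*

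**Theorem 3.10.** *Let $(n/d^2)^{1/3}\to\gamma$. If $\gamma<\infty$, then $\mathcal Z(0)\to F(\gamma/2)$. If $\gamma=\infty$, then $\log\mathcal Z(0)\ge(1-o(1))n/(24d^2)$. If $\gamma=0$ and $M^{1/3}t\to\tau\in\mathbb R$, then*
$$e^{-Mt(2+1/(2k))}\mathcal Z(t)\to2\,\mathbb Ee^{\tau\mathrm{TW}}.\tag{4}$$

Appendix I deduces Theorem 3.1 from these statements.

## 4. Conclusion

Large blocks make OTSM tractable without a signal. In rank one, local search needs far smaller blocks than the relaxation does. We expect $d\gg\sqrt n$ to suffice for every fixed rank and every noise level. In that generality, we have proved convergence of GPM only for $d\gg n^2$.

# Appendices

## A. Proof of Lemma 3.3

Put $\eta=\mathcal E(X)$, $P=XX^\top$, $\Lambda=X^\top AX$ and $A_\pm=(\pm(A-\lambda_rI))_+$. Write $\|Z\|_R^2=\operatorname{tr}Z^\top R^{-1}Z$. Then
$$\eta=\operatorname{tr}(PA_-)+\operatorname{tr}((I-P)A_+).\tag{5}$$

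**Step 1: Consequences of a small deficit.** Let $\mu=\lambda_r-\eta$. By (5), $\Lambda\succeq\mu I$. A unit vector $y\perp X$ satisfies $y^\top A_+y\le\eta$ and
$$|V^\top y|^2\le\operatorname{tr}(VV^\top(I-P))=\operatorname{tr}(P(I-VV^\top))\le\eta/\delta.$$
Hence $y^\top A_-y\ge\delta-\eta$, and
$$y^\top(\mu I-A)y\ge y^\top A_-y-2\eta\ge\tfrac14\|y\|_R^2.\tag{6}$$

Decompose $AX=X\Lambda+E+\Delta(X)$, where $E_i=X_iT_i$, the $T_i$ are symmetric, and $\sum T_i=0$. Both $E$ and $\Delta(X)$ are annihilated by $X^\top$. By (5) and $\|A_\pm\|\le6$,
$$\tfrac1n\sum\|T_i\|_F^2=\|E\|_F^2\le\|(I-P)(A_+-A_-)X\|_F^2\le12\eta.$$
Applying the definition of $\kappa$ to each entry of the $T_i$, and then Cauchy–Schwarz, gives for every $Z$
$$\Big|\sum_i\langle T_i,Z_i^\top Z_i\rangle\Big|\le\kappa\sqrt{12\eta}\,\|Z\|_R^2.\tag{7}$$

**Step 2: Comparison with $Y$.** Let $\Theta=X^\top Y$ and
$$Z=Y\Theta^\top-X=Y_\perp\Theta^\top-X(I-\Theta\Theta^\top).$$
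The blocks of $X+Z$ have equal Gram matrices, so $2\langle E,Z\rangle=-\sum\langle T_i,Z_i^\top Z_i\rangle$. Expand $Y=X\Theta+Y_\perp$ and use $\operatorname{tr}(I-\Theta\Theta^\top)=\|Y_\perp\|_F^2$ to get
$$\begin{aligned}f(X)-f(Y)={}&\operatorname{tr}\big((\Lambda-\mu I)(I-\Theta\Theta^\top)\big)+\operatorname{tr}Y_\perp^\top(\mu I-A)Y_\perp\\&+\sum\langle T_i,Z_i^\top Z_i\rangle-2\langle\Delta(X),Y_\perp\Theta^\top\rangle.\end{aligned}$$
The first term is nonnegative. Also
$$\|Z\|_R\le\|Y_\perp\|_R+\sqrt{\delta+\eta}\,\|Y_\perp\|_F\le3\|Y_\perp\|_R.$$
By (6) and (7), the second and third terms sum to at least $\frac18\|Y_\perp\|_R^2\ge\frac\delta8\|Y_\perp\|_F^2$.

**Step 3: The certificate.** If $r=1$ and $\Delta(X)=0$, then $S=\mathrm{BlkDiag}((\Lambda+T_i)I_d)-A$ annihilates $X$. By (6) and (7), it is positive definite on $X^\perp$. Every feasible $U$ has $\langle A,U\rangle=n\Lambda-\langle S,U\rangle\le n\Lambda$, with equality only for $U=nXX^\top$. ∎

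## B. Proof of Lemma 3.4

If $\theta\ge7$, Weyl's inequality gives $\delta\ge1/8$ whp, and $\chi\le1/\delta$. For $\theta<7$ we may replace $A$ by $(1+\theta)A$. Then $\lambda_{j+r}\le w_j\le\lambda_j$.

Put $L=N^{-2/3}$. By interlacing and (F1), the event
$$\lambda_{r+1}\le2+bL,\qquad\sum_{l>r}\frac1{\lambda_{r+1}+(r+1)L-\lambda_l}\ge N-\frac bL\tag{8}$$
has probability arbitrarily close to one when the constant $b$ is large. The ordered eigenvalues have density proportional to
$$\prod_{j<l}(\lambda_j-\lambda_l)\,e^{-N\sum\lambda_j^2/4}\int_{O(N)}\exp\Big(\tfrac{N\theta}2\operatorname{tr}X^{\star\top}Q\operatorname{diag}(\lambda)Q^\top X^\star\Big)dQ.$$
The integral is nondecreasing in each $\lambda_j$.

Suppose that (8) holds and $\delta<\epsilon L$, with $\epsilon<1/2$. Let $j\le r$ be the largest index with $\lambda_{j-1}-\lambda_j>L$, where $\lambda_0=\infty$. Then $\lambda_j\le\lambda_{r+1}+rL$. Raise $\lambda_j,\dots,\lambda_r$ by $s\in[0,L/2]$. Each moved eigenvalue contributes at least
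$$N-\frac bL-\frac N2\big(2+(b+r+1)L\big)-\frac{2r}L\ge-\frac{c_b}L$$
to the $s$-derivative of the log density. The density therefore drops by at most a constant factor.

For each $j$, the shifts by multiples of $\epsilon L$ have disjoint images. Hence the probability that (8) holds and $\delta<\epsilon L$ is $O_b(\epsilon)$. This proves $\delta^{-1}=O_P(1/L)$.

For $l>2r$ we have $\lambda_r-\lambda_l\ge w_r-w_{l-r}$. Therefore
$$\operatorname{tr}R\le\frac{2r}\delta+\Big(1+\frac{w_1-w_r}\delta\Big)\sum_{l\ge2}\frac1{w_1-w_l}=O_P(N).\qquad∎$$

## C. Proof of Lemma 3.5

Let $\Pi=I-X^\star X^{\star\top}$ and $Q=X^\star X^{\star\top}+Q'$, where $Q'$ is Haar orthogonal on the range of $\Pi$. Since $QAQ^\top$ has the law of $A$, we may fix $A$ and replace each $B\in\mathcal B$ by $Q^\top BQ$. We have $X^{\star\top}BX^\star=0$, $\operatorname{tr}\Pi B\Pi=0$, $\|BX^\star\|\le1$ and $\|B\|_F^2\le N$. In particular,
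$$Q^\top BQ=Q'^\top BQ'+Q'^\top BX^\star X^{\star\top}+X^\star X^{\star\top}BQ'.\tag{9}$$

**Step 1: Passing to Gaussian matrices.** We use the polar decomposition, as in Tropp (2012). A standard Gaussian matrix on the range of $\Pi$ is $\Gamma=SQ'$, with $S\succeq0$ independent of $Q'$. By invariance and Schur's lemma, $\mathbb ES=a\Pi$ and $\mathbb E[SBS]=a'\Pi B\Pi$. In an orthonormal basis of the range, $a=\mathbb ES_{11}$ and $a'=\mathbb E(S_{11}S_{22}+S_{12}^2)$. Since $S\succeq\Gamma\Gamma^\top/\|\Gamma\|$, we get $a\gtrsim\sqrt N$ and $a'\gtrsim N$.

Jensen's inequality now lets us replace $Q'$ by $\Gamma/\sqrt N$ in each term of (9), at a constant cost in the first two moments of any seminorm. The family $\Gamma^\top B\Gamma$ is centered. For an independent copy $\tilde\Gamma$, jointly in $B$,
$$\Gamma^\top B\Gamma-\tilde\Gamma^\top B\tilde\Gamma\overset d=\Gamma^\top B\tilde\Gamma+\tilde\Gamma^\top B\Gamma.$$
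So the first term may be replaced by $\tilde\Gamma^\top B\Gamma/N$. By Jensen's inequality again, $\Gamma$ and $\tilde\Gamma$ may be taken to be full $N\times N$ Gaussian matrices.

**Step 2: The bound on $\kappa$.** The ellipsoid $\mathcal K=\{R^{1/2}y:|y|\le1\}$ has radius $\delta^{-1/2}$ and width at most $\sqrt{N\chi}$. Let $\mathcal S=\{B\Gamma x:B\in\mathcal B,\ x\in\mathcal K\}$, and let $\Gamma_i$ be the block rows of $\Gamma$. By (F3) and Gaussian concentration,
$$\mathbb E\operatorname{rad}\mathcal S\le\sqrt n\,\mathbb E\max_i\|\Gamma_iR^{1/2}\|\lesssim\sqrt{nN\chi}+\sqrt{N/\delta}.$$
For a standard Gaussian vector $\xi$, the set $\{B\xi\}$ lies in an $n$-dimensional subspace and has expected radius $O(\sqrt N)$. Thus (F3) gives
$$\mathbb Ew(\mathcal S)\lesssim N\sqrt\chi+\sqrt{nN/\delta}.$$
Apply (F3) to $\tilde\Gamma$, $\mathcal K$ and $\mathcal S$, and divide by $N$. This gives the stated bound for the first term of (9).

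The vectors $BX^\star e$, $|e|=1$, lie in the unit ball of an $nr$-dimensional subspace. By (F3), the other two terms contribute $O\big((N\delta)^{-1/2}(\sqrt{N\chi}+\sqrt{n/\delta})\big)$, which is within the same bound.

**Step 3: The initial deficit.** Step 1 gives $\mathbb E(v^\top Q^\top BQv')^2\lesssim1/N$ for unit vectors $v,v'$ and $B\in\mathcal B$. Sum this over pairs of columns of $V$, and over $n-1$ orthogonal vectors $\tau\perp\mathbf 1$ of length $\sqrt n$. We obtain
$$\mathbb E\|X^0-V\|_F^2\le\mathbb E\,n\sum_i\|V_i^\top V_i-I/n\|_F^2\lesssim n/N.$$
By (5), $\mathcal E(X^0)\le12\|X^0-V\|_F^2$ when $\|A\|\le3$. ∎

## D. Proof of Lemma 3.6

Fix $x\in\mathcal M$, with tangent space $T$. The vector $\mathsf W_Nx$ has covariance $(I+xx^\top)/M$. It can therefore be written as $\xi+zx$, with $\xi\sim N(0,I/M)$ independent of $z$. Put $g_i=n\langle x_i,\xi_i\rangle$.

The Riemannian gradient of $\frac12x^\top\mathsf W_Nx$ is the projection of $\xi$ on $T$. Its negative Hessian is
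$$H(x)=\mathrm{BlkDiag}((g_i+z)I_k)-\mathsf W_N|_T,$$
and $x^\top\mathsf W_Nx=\bar g+z$. The gradient, $g$, $z$ and $\mathsf W_N|_T$ are independent.

The gradient is a surjective linear function of $W$ at every $x$. Parametric transversality thus gives almost sure nondegeneracy. The Kac–Rice formula (Azaïs & Wschebor, 2009, Chapter 6) gives
$$\mathcal Z(t)=\operatorname{vol}(\mathcal M)\,(M/2\pi)^{M/2}\,\mathbb E[e^{Mt(\bar g+z)}\phi(D_g+\Xi)].$$

The linear field $\langle\xi,x\rangle$ has the same gradient law, negative Hessian $D_g$, and exactly one local maximizer. So the prefactor equals $1/\mathbb E\phi(D_g)$. Finally, $\bar g-z\sim N(0,2/M)$ is independent of $(\bar g+z,\,D_g+\Xi)$, which gives the second equality in (3). The argument also applies when $n=1$. ∎

## E. Proof of Lemma 3.7

We have $\Psi(e^{sJ}D)=\mathbb E\phi(D+\Xi_s)/\det D$, where $\Xi_s=e^{-sJ/2}\Xi e^{-sJ/2}$. With $\Sigma=e^{-sJ}$,
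$$\mathbb E(\Xi_s)_{ab}(\Xi_s)_{ce}=(\Sigma_{ab}\Sigma_{ce}+\Sigma_{ac}\Sigma_{be}+\Sigma_{ae}\Sigma_{bc})/M.$$
Let $\mathcal T$ be the derivative of this tensor at $s=0$. It is symmetric in all four indices, and $\mathcal T(u,u,u,u)=-6u^\top Ju/M$.

Write $\mathcal T=\sum_\nu\pm E_\nu\otimes E_\nu$ with symmetric matrices $E_\nu$. Let $\varrho$ be the Gaussian density of $D+\Xi$. By the heat equation, the derivative of $\mathbb E\phi(D+\Xi_s)$ at zero is $\frac12\sum_\nu\pm\int\phi\,\partial_{E_\nu}^2\varrho$.

At almost every boundary point $H$ of the positive cone, the kernel is spanned by one unit vector $u$. There the inner unit normal is $uu^\top$, and $\nabla\det H=\det(H')uu^\top$ with $H'=H|_{u^\perp}$. The cone is convex, and $\det$ vanishes on its boundary. Two integrations by parts give
$$\int\phi\,\partial_E^2\varrho=\int_{H\succ0}\varrho\,\partial_E^2\det H+\int_{\partial}\varrho\,\det(H')\,(u^\top Eu)^2\,d\mathrm{area}.$$
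In the interior,
$$\partial_E^2\det H=\det H\sum_{a,b,c,e}E_{ab}E_{ce}\big(H^{-1}_{ab}H^{-1}_{ce}-H^{-1}_{bc}H^{-1}_{ea}\big).$$
This vanishes on contraction with the fully symmetric tensor $\mathcal T$. The derivative is therefore
$$-\frac3M\int_\partial\varrho\,\det(H')\,u^\top Ju\ d\mathrm{area}.$$

Parametrize the boundary by $(\pm u,H')$. Moving $u$ by $w\perp u$ changes $H$ by $-uw^\top H'-H'wu^\top$. Hence $d\mathrm{area}$ is a constant multiple of $\det(H')\,du\,dH'$.

The variable $u^\top\Xi u$ has variance $3/M$, and the part of $\Xi u$ orthogonal to $u$ is an independent $N(0,I/M)$ vector. So the density of $\Xi u$ at $-Du$ is proportional to
$$\exp\big(-\tfrac M2(|Du|^2-\beta^2)-\tfrac M6\beta^2\big).$$
Given $\Xi u=-Du$, we have $z\sim N(-\beta/3,\,2/(3M))$, and $\mathsf W_M|_{u^\perp}$ is an independent copy of $\mathsf W_{M-1}$. Integrating $\phi(H')^2$ gives $\omega_D(u)$. ∎

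## F. Proof of Proposition 3.8

**Lemma F.1.** *Each $\psi_p$ is smooth, positive, log-concave, orthogonally invariant and nondecreasing in the semidefinite order. Put $c=2/(p+1)$. If $\|B-aI\|\to0$, then $M^{-1}\log\psi_p(B)\to\ell_p(a)$, where $\ell_p$ is concave and differentiable, with $\ell_p'(c)=p$. If $\|B-cI\|\to0$, then*
$$\partial_t\log\psi_p(B+tI)|_{t=0}=(p+o(1))M.\tag{10}$$

*Proof.* The first properties follow from those of $\phi$, Gaussian smoothing and (F4).

Let $\Omega(\lambda)$ be the integral of $\log(\lambda-x)$ against the semicircle law. It is concave on $[2,\infty)$, and $\Omega'(2)=1$. For $\lambda>2$,
$$M^{-1}\log\mathbb E\phi(\lambda I+\mathsf W)^p\to p\,\Omega(\lambda).$$
The lower bound follows from the semicircle law and $\|\mathsf W\|\to2$. For the upper bound, apply Gaussian concentration to $\operatorname{tr}\log\max(\lambda I+\mathsf W,\epsilon)$, which is $O(1/\epsilon)$-Lipschitz in the standardized entries. For $\lambda<2$, the limit is $-\infty$ by (F2) and Cauchy–Schwarz.

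The expectation is monotone in $\lambda$ and at most $(|\lambda|+c_0)^{pM}$. Laplace's method in $z$ therefore gives the limit for $B=aI$, with
$$\ell_p(a)=\max_{\lambda\ge2}\{p\,\Omega(\lambda)-(\lambda-a)^2/(2c)\}.$$
Monotonicity extends it to $\|B-aI\|\to0$. The maximizer $\lambda_a$ is unique, so $\ell_p'(a)=(\lambda_a-a)/c$. At $a=c$ it equals 2, because $(2-c)/c=p$. Finally, the derivative of a concave function lies between its one-sided difference quotients, which gives (10). ∎

Let $D$ be as in the proposition, and let $\langle\cdot\rangle_D$ denote expectation under the normalized weight $\omega_D$. We first prove that, uniformly,
$$\langle u^\top Ku\rangle_D=-2v+o(h).\tag{11}$$
The same proof will show that if $D=\exp(b'I+sK)$, with $b'=o(1)$ and $0\le s\le1$, the right side is $-2sv+o(h)$. We treat this more general $D$.

**Step 1: Removing the compression.** Obtain $D^-$ and $D^+$ by deleting a largest and a smallest entry of $D$, respectively. By interlacing, $\psi_2(D|_{u^\perp}-\beta I/3)$ lies between $\psi_2(D^--\beta I/3)$ and $\psi_2(D^+-\beta I/3)$.

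Consider the partial derivatives of $\log\psi_2$ in the diagonal entries at $D^--\beta I/3$. They are nonnegative, they agree at equal entries, and by (10) they sum to $(2+o(1))M$. Each is thus $O(M/(k-1))=O(n)$. Up to permutation, $D^+$ arises from $D^-$ by raising one entry by $o(1)$. Concavity gives
$$\log\psi_2(D|_{u^\perp}-\beta I/3)=\log\psi_2(D^--\beta I/3)+o(n).$$

**Step 2: A reference law.** For a standard Gaussian $\xi$, the vector $u=D^{-1}\xi/|D^{-1}\xi|$ has density proportional to $\rho^{-M/2}$, where $\rho=|Du|^2$. By Step 1,
$$\log\frac{\omega_D(u)}{\rho^{-M/2}}=\frac M2(\log\rho-\rho)+\Big[\frac M3\beta^2+\log\psi_2(D^--\beta I/3)\Big]+o(n).$$
Both $\rho$ and $\beta$ are $1+o(1)$. The first term has $\rho$-derivative $o(M)$. By (10), the bracket has $\beta$-derivative $\frac23M-\frac23M+o(M)=o(M)$.

For $J\in\{K,D,D^2\}$ put $c_J=\operatorname{tr}(JD^{-2})/\operatorname{tr}D^{-2}$, and let $Y=\sum_J|u^\top Ju-c_J|$. Since $n\le Mh$, we obtain
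$$\Big|\log\frac{\omega_D(u)}{\rho^{-M/2}}-\text{const}\Big|\le o(M)\,(Y+h).\tag{12}$$

**Step 3: Concentration.** Under the reference law, $u^\top Ju>c_J+t$ means $\sum a_j\xi_j^2>0$, where $a_j=D_{jj}^{-2}(J_{jj}-c_J-t)$. For $0<t\le1$,
$$\sum a_j\le-Mt/2,\qquad\sum a_j^2\lesssim M(h+t^2),\qquad\max|a_j|\lesssim1.$$
The lower tail is analogous. For fixed $\epsilon'>0$, Bernstein's inequality gives $\mathbb P(Y>t)\le6e^{-c(\epsilon')Mt}$ for $t\ge\epsilon'h$.

This decay dominates the tilt (12). Under $\omega_D$, the event $Y>\epsilon'h$ therefore has probability at most $e^{-c'(\epsilon')Mh}=o(h)$. Since $Y\le1$, we get $\langle Y\rangle_D=o(h)$. Finally,
$$c_K=\operatorname{tr}(Ke^{-2sK})/\operatorname{tr}e^{-2sK}=-2sv+O(\|K\|v).$$
This proves (11) and its extension.

**Step 4: Interpolation.** Take $D_s=\exp(b_sI+sK)$ with $b_s=b-(1-s^2)v\mp(1-s)\epsilon h$. Then
$$\langle u^\top(\dot b_sI+K)u\rangle_{D_s}=\pm\epsilon h+o(h).$$
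By Lemma 3.7, $\Psi(D_s)$ decreases for the upper sign and increases for the lower sign. Comparing $s=0$ with $s=1$ gives both inequalities. ∎

## G. Proof of Lemma 3.9

The top eigenvalue $\lambda$ of $\mathsf W_{M+1}$ has density proportional to $e^{-M\lambda^2/4}\,\mathbb E\phi(\lambda I-\mathsf W_M)$. Integrating over $z$ gives, for all real $a$,
$$\mathbb E\phi(aI+\Xi)=c'_M\,e^{M(a^2-1)/2}\,\mathbb Ee^{-M(\lambda-2a)^2/4}.$$
To find $c'_M$, apply (3) to a single sphere of dimension $M$, which has exactly two local maximizers:
$$c'_M\,e^{-M/2}\sqrt{\pi/M}=2\int_0^\infty a^Me^{-Ma^2/2}\,da.$$
Stirling's formula gives $c'_M\to2$. With $\zeta=\lambda-2$, it follows that
$$\Psi((1-\epsilon)I)=(2+o(1))\,e^{M(\epsilon^3/3+O(\epsilon^4))}\,\mathbb Ee^{-M\epsilon\zeta-M\zeta^2/4}.$$

Take $\epsilon=1-e^{-y}$. The last integrand is at most one when $|\zeta|\ge4|\epsilon|$. On the remaining range, (F2) gives $\mathbb P(M^{2/3}|\zeta|>x)\lesssim e^{-cx^{3/2}}$. The expectation is thus at most $\exp(O(1+M|\epsilon|^3))$, which is the upper bound.

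The same estimate gives uniform integrability when $M^{1/3}\epsilon$ is bounded, so (F1) yields the limit. For the lower bound, restrict to $-M^{-2/3}\le\zeta\le0$. ∎

## H. Proof of Theorem 3.10

Let $t=O(h)$. Define probability laws on $g\in\mathbb R^n$ by
$$\nu_t\propto e^{-k|g|^2/2+2Mt\bar g}\,\psi_1(D_g),\qquad\mu_t\propto e^{-k|g|^2/2+2Mt\bar g}\,\phi(D_g).$$
Put $s^2=\frac1n\sum(g_i-\bar g)^2$.

**Step 1: Localization.** Both laws are exchangeable and satisfy the hypothesis of (F4). Under each, $g_i-\bar g$ is centered and $s$ is $n^{-1/2}$-Lipschitz. Hence
$$\max_i|g_i-\bar g|=O_P\big(\sqrt{(\log n)/k}\big),\qquad s\le k^{-1/2}+O_P(M^{-1/2}).$$

Under $\nu_t$, condition on deviations $g_i-\bar g$ that are uniformly $o(1)$. By Lemma F.1, the conditional log density of $\bar g$ is concave. After division by $M$ and up to a constant, it tends to $\ell_1(a)-a^2/2$, whose unique maximum is at $a=1$. So $\bar g\to1$ under $\nu_t$. The same holds under $\mu_t$, with $\log a$ in place of $\ell_1(a)$.

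For some $\eta\to0$, the event
$$\mathcal G=\{\max_i|g_i-1|\le\eta,\ s^2\le2h\}$$
therefore has probability $1-o(1)$ under both laws. By (3),
$$\mathcal Z(t)=(1+o(1))\,e^{-Mt^2}\,\mathbb E_{\mu_0}[e^{2Mt\bar g}]\ \mathbb E_{\mu_t}[\Psi(D_g)\mathbf 1_{\mathcal G}].\tag{13}$$

**Step 2: The last factor.** Under $\mu_t$, the $g_i$ are independent, with density proportional to $g^ke^{-kg^2/2+2ktg}$ on $(0,\infty)$. Laplace expansion at the mode $t+\sqrt{1+t^2}$ gives
$$\mathbb Eg_i=1+t+\frac{t^2}2+\frac1{4k}+O\Big(t^4+\frac{|t|}k+\frac1{k^2}\Big),\qquad\operatorname{Var}g_i=\frac{1+o(1)}{2k}.\tag{14}$$
Both $\bar g$ and $s^2$ fluctuate by $O_P(M^{-1/2})=o_P(h)$. On $\mathcal G$, Proposition 3.8 applies to $D_g$, with
$$b-v=\log\bar g-\tfrac32s^2+o(h)=t-\frac1{2k}+o_P(h).$$

If $\gamma=\infty$, then $h=1/k$. Taking $t=0$ and using the lower bound of Lemma 3.9 gives $\log\mathcal Z(0)\ge(1-o(1))M/(24k^3)$, as claimed.

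Now let $\gamma<\infty$ and $M^{1/3}t\to\tau$. Then $h\asymp M^{-1/3}$, and $\Psi(D_g)\to F(\gamma/2-\tau)$ in probability. On $\mathcal G$, the upper bound of Lemma 3.9 gives
$$\log\Psi(D_g)\le O(1)+o(M)(\bar g-\mathbb E\bar g)^2.$$
Since $\bar g$ has variance proxy $1/M$, the variables $\Psi(D_g)\mathbf 1_{\mathcal G}$ are bounded in $L^2$. The last factor of (13) thus tends to $F(\gamma/2-\tau)$. Taking $t=0$ proves the first claim.

**Step 3: The prefactor.** The $t$-derivative of $\log\mathbb E_{\mu_0}e^{2Mt\bar g}$ is $2M\,\mathbb E_{\mu_t}g_1$. When $\gamma=0$, integrating (14) gives
$$\log\mathbb E_{\mu_0}e^{2Mt\bar g}-Mt^2=Mt\Big(2+\frac1{2k}\Big)+\frac{\tau^3}3+o(1).$$
Since $e^{\tau^3/3}F(-\tau)=2\,\mathbb Ee^{\tau\mathrm{TW}}$, this proves (4). ∎

## I. Proof of Theorem 3.1

**Step 1: Part (1).** Let $X^+$ be the GPM update of $X$, and put $S=I+\alpha A$. When $\|A\|\le3$, we have $\frac12I\preceq S\preceq\frac32I$. The point $X^+$ maximizes $\langle\cdot,SX\rangle$ on $\mathcal M$, so $SX$ is normal at $X^+$. Consequently,
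$$\alpha\big(f(X^+)-f(X)\big)\ge\tfrac12\|X^+-X\|_F^2,\qquad\alpha\|\Delta(X^+)\|_F\le\tfrac32\|X^+-X\|_F.\tag{15}$$

If $d\gg n^2$, Lemma 3.4 gives $d\delta\to\infty$ in probability. By Lemma 3.5, $X^0$ satisfies the hypothesis of Lemma 3.3 whp. So do all later iterates and all global maximizers, since their deficits are no larger.

Let $f^*=\max f$. Lemma 3.3 gives $f^*-f(X^+)\le8\|\Delta(X^+)\|_F^2/\delta$. With (15), this yields
$$f(X^+)-f(X)\ge\frac{\alpha\delta}{36}\big(f^*-f(X^+)\big).$$
At a global maximizer $X^\infty$, Lemma 3.3 gives, for every $Y\in\mathcal M$,
$$d_F(Y,X^\infty)^2\le2\|Y_\perp\|_F^2\le16\big(f^*-f(Y)\big)/\delta.$$
Uniqueness and the rate follow, because $f^*-f(X^0)\le10^{-5}\delta$. Tightness for $r=1$ is the last claim of Lemma 3.3.

**Step 2: Part (4).** The counts are in Theorem 3.10. Let $\gamma=0$. By (4), half the mean counting measure of the values $M^{2/3}(x^\top\mathsf W_Nx-2-\frac1{2k})$ at local maximizers converges weakly to the law of $\mathrm{TW}$. This measure dominates the law of the rescaled global maximum, and its mass tends to one. The maximum therefore has the same limit.

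Multiplying by $\sqrt{k/d}$ moves the centering to $2-\frac1{2d}+O(d^{-2})$, and $d^{-2}=o(N^{-2/3})$.

**Step 3: Reduction of Parts (2) and (3) to pure noise.** We use the second moment argument for contiguity (Perry et al., 2018). The events concerned are invariant under rotations within blocks, so we may take $X^\star$ uniform on $\mathcal M$.

The likelihood ratio of $C/\sigma$ against $W$ has second moment $\mathbb E\exp(\frac12N\theta^2\langle x,x'\rangle^2)$, where $x,x'$ are independent and uniform on $\mathcal M$. A coordinate of a uniform point on $S^{d-1}$ has variance proxy $1/d$. Hence $\sqrt N\langle x,x'\rangle$ has variance proxy one, and the second moment is at most $(1-\theta^2)^{-1/2}$. By Cauchy–Schwarz, events that hold whp for $\theta=0$ also hold whp when $\limsup\theta<1$.

**Step 4: Part (2), landscape and GPM.** The count $\mathcal N$ is even and at least two, so
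$$\mathbb P(\mathcal N>2)\le(\mathbb E\mathcal N-2)/2\to0.$$
By nondegeneracy, there are finitely many critical points, and the second-order ones are local maximizers. By (15), every GPM trajectory converges to a critical point.

We now follow the approach of Lee et al. (2019). For $\alpha\le1/(6\sqrt n)$, no block of $Sx$ vanishes, so the GPM map is analytic. At a critical point, $(Ax)_i=\tau_ix_i$ with $1+\alpha\tau_i>0$. The point is fixed, and the differential there is
$$\Upsilon^{-1}S|_T=I-\alpha\Upsilon^{-1}H,\qquad\Upsilon=\mathrm{BlkDiag}((1+\alpha\tau_i)I_k),$$
where $H$ is the negative Hessian of $f/2$. Its eigenvalues are positive. They are all below one at a local maximizer, and one of them exceeds one at any other critical point.

The Jacobian is analytic and not identically zero on the connected manifold $\mathcal M$, so preimages of null sets are null. By the stable manifold theorem, almost every trajectory converges to a local maximizer, and eventually does so linearly.

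**Step 5: Part (2), polynomial time.** Use the function and notation of Appendix D, and put $\varepsilon=N^{-2}$ and $\eta=N^{-q-8}$. Call $x$ *almost maximal* if $|\operatorname{grad}(x)|\le\varepsilon\eta$ and $H(x)\succeq-\varepsilon I$. Let $\mathrm v_\eta$ be the volume of an $\eta$-ball in $\mathbb R^M$, and define
$$\mathcal I=\mathrm v_\eta^{-1}\int_{\mathcal M}\mathbf 1_{|\operatorname{grad}(x)|\le\eta}\ \phi(H(x)+2\varepsilon I)\,dx.$$
The density of the gradient is largest at zero. Shifting $\bar g+z\sim N(0,2/M)$ by $2\varepsilon$, and using (3) and (4), gives
$$\mathbb E\mathcal I\le\frac{\mathbb E\phi(D_g+\Xi+2\varepsilon I)}{\mathbb E\phi(D_g)}=e^{-M\varepsilon^2}\mathcal Z(\varepsilon)=2+o(1).$$

On the event $\|\mathsf W_N\|\le3$, the Hessian is $O(n)$-Lipschitz under parallel transport. For an almost maximal $x$, consider the tangent vectors $w$ with
$$|(H(x)+2\varepsilon I)w|\le(1-2\varepsilon)\eta.$$
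They satisfy $|w|\le\eta/\varepsilon$ and $|H(x)w|\le(1-2\varepsilon)\eta$. At $\exp_x(w)$, the gradient therefore has norm at most $\eta$. Each eigenvalue of $H+2\varepsilon I$ changes by a factor $1+o(1/N)$, and the volume element is $1+o(1)$. The image of this ellipsoid thus contributes at least $1-o(1)$ to $\mathcal I$.

The global maximizers already contribute $2-o(1)$. An almost maximal point farther than $2\eta/\varepsilon$ from both, together with its negative, would force $\mathcal I\ge4-o(1)$. So whp no such point exists.

The trust-region method finds a point with gradient norm at most $\epsilon_g$ and $H\succeq-\epsilon_HI$ in $O(\max(\epsilon_H^{-3},\epsilon_g^{-2}\epsilon_H^{-1}))$ iterations (Boumal et al., 2019). The implied constant is polynomial in the range of the function and the Lipschitz constants, hence in $N$. This proves the claim.

**Step 6: Part (3).** Here $N^{-2/3}=o(1/d)$. Fix $m$, and let $V$ hold the top $m$ eigenvectors of $A=W/\sqrt N$. Put $Y_i=V_i/(\sqrt n\,\|V_i\|_F)$, so that $nYY^\top$ is feasible for the SDR.

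The frame $V$ is Haar distributed, so $\operatorname{Var}\|V_i\|_F^2\le2md/N^2$. It follows that
$$\mathbb E\|Y-V/\sqrt m\|_F^2\le n\sum_i\mathbb E\big(\|V_i\|_F^2/m-1/n\big)^2\le\frac2{md}.$$
Since $(\lambda_mI-A)_+$ annihilates $V$, whp
$$\operatorname{tr}Y^\top AY\ge\lambda_m-6\|Y-V/\sqrt m\|_F^2.$$
As $m$ is arbitrary, (F1) shows that the normalized SDR value is at least $2-o_P(1/d)$.

It remains to show that $\max f\le2-c/d$ whp, for some constant $c>0$. If $d>n^{3/4}$, this follows from Part (4). Otherwise, note that $\mathbb E(f(x)-f(y))^2\le4|x-y|^2/N$. The Sudakov–Fernique inequality then gives
$$\mathbb E\max f\le2\,\mathbb E|\xi|/\sqrt d\le2-2c/d,\qquad\xi\sim N(0,I_d).$$
Gaussian concentration bounds the fluctuations of $\max f$ by $O_P(N^{-1/2})=o_P(1/d)$, which completes the proof. ∎
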